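# LIPSCHITZ MODULUS OF FULLY PERTURBED LINEAR PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the global solution of a linear program with inequalities, equations and complementarity constraints is Lipschitz stable under perturbations of all coefficients. No constraint qualification is assumed. The argmin mapping has the Aubin property if and only if the nominal solution is unique, the origin is the unique solution for zero right-hand side, and the set of Clarke multipliers has a bounded connected component on which a counting condition holds. The other components play no role. This criterion contains both the Nürnberger condition of linear programming and the P-matrix condition of linear complementarity. The same component yields the exact Lipschitz modulus, which answers a question left open by Cánovas, Parra and Toledo. For problems with $C^1$ data, the existence of such a component characterizes the local minimizers which, under $C^1$-small perturbations, remain unique and are Lipschitz in the uniform norm of the data.

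**Key words:** *Aubin property, Lipschitz modulus, complementarity constraints, Nürnberger condition, P-matrix*

**Mathematics Subject Classification:** *90C31, 90C33, 49J53, 49K40*

## 1 Introduction

Our subject is the Lipschitz stability of global solutions of linear programs with complementarity constraints (linear MPCCs). The starting point is the work of Cánovas, Parra and Toledo [6] on ordinary linear programs. Building on [4, 5], they proved that the argmin mapping has the Aubin property under perturbations of all data exactly when the Nürnberger condition [17] holds, and they computed its Lipschitz modulus. They left open the treatment of equations and of linear MPCCs. We solve both problems, the characterization and the modulus, in that setting.

The feasible set of a linear MPCC is a union of polyhedra, possibly exponentially many. Under perturbation, some of them may become empty and others may produce competing local minimizers. Stability of the global solution therefore involves a comparison between all these pieces, for all nearby parameters. We show that this comparison is decided by the topology of one set at the nominal point, the set of Clarke multipliers. In dimension $n$, and apart from uniqueness and a condition at infinity, the requirement is the following.

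> *Some connected component of the multiplier set is bounded, and each of its elements involves at least $n$ constraints.*

The count is defined in (2.3). The condition cannot be imposed on all multipliers, since a stable problem may have further, unbounded components (Example 4.4).

The paper is organized in four sections. Section 2 presents the model and the new condition. Section 3 first proves a global result, Theorem 3.8: a linear MPCC has a unique solution for every right-hand side, depending continuously on it, if and only if a component as above exists. The characterization of the Aubin property, Theorem 3.9, follows from it. Unlike in [6], full and canonical perturbations lead to different properties, although they differ only at infinity. Section 4 gives the modulus (Theorem 4.1) and the first-order result for nonlinear data (Theorem 4.3), and closes with examples.

We refer to [16] for MPCCs and their applications. Their stability theory has mostly concerned stationary points. Scheel and Scholtes [19], who introduced the multipliers used here, gave sufficient conditions for stability. Strong stability of C-stationary points was characterized under linear independence in [12], and studied under a condition of Mangasarian–Fromovitz type in [11]. That notion requires local uniqueness of the stationary point, which may fail while the global solution is Lipschitz. Upper Lipschitz and Hölder estimates are given in [10]. The theory of full stability of minimizers [1, 14] assumes prox-regularity, which the complementarity set lacks at its corner. Recent exact constants for argmin mappings [2, 3] concern convex problems with a fixed constraint matrix.

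The other root of this work is the theorem of Samelson, Thrall and Wesler [18]: a linear complementarity problem is uniquely solvable for all right-hand sides exactly when its matrix is a P-matrix. See [7], and [9] for the Aubin property of affine variational inequalities. We borrow from that theory the idea of tiling the parameter space by cones. In Theorem 4.1, the factor $\|\bar x\|+1$ and the device of relaxing the constraints outside a basis come from [6].

## 2 The Model and Preliminaries

We first describe the parametric problem, then the stability notions, and finally the multipliers in terms of which the results are stated.

### 2.1 The model

Let $T$ be a finite index set and $\mathcal J$ a family of disjoint nonempty subsets of $T$, called *blocks*. Let $I$ be the set of indices which lie in no block. For $p=(c,a,b)$ consider the problem in $\mathbb R^n$

$$P(p):\quad\begin{array}{ll}\text{minimize}&c'x\\ \text{subject to}&a_t'x\le b_t,\quad t\in I,\\ &\max_{t\in J}\,(a_t'x-b_t)=0,\quad J\in\mathcal J.\end{array}\tag{2.1}$$

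A block with one element is an equation, and a block with two elements is a complementarity constraint. Larger blocks are also allowed.

The feasible set is $\mathcal F(a,b)$ and the set of global solutions is $\mathcal S(p)$. Canonical perturbations are described by $\mathcal S_{\bar a}(c,b):=\mathcal S(c,\bar a,b)$. As in [6], $\mathbb R^n$ carries any norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$, and

$$\|p\|:=\max\{\|c\|_*,\ \max_t\|a_t\|_*,\ \max_t|b_t|\}.$$

We write $A$ for the matrix with rows $a_t'$, and $A_D$ for the submatrix of rows in $D$. A set $D$ is a *basis* if $A_D$ is square and nonsingular. In that case $\|A_D^{-1}\|$ is the operator norm from $(\mathbb R^D,\|\cdot\|_\infty)$ to $\mathbb R^n$. The unit vectors of $\mathbb R^T$ are $e_t$. We abbreviate $G\setminus\{t\}$ and $G\cup\{t\}$ to $G-t$ and $G+t$.

A set $G\subset T$ is *admissible* if it meets every block. The active set $\{t\mid a_t'x=b_t\}$ of a feasible point is admissible. An index $t\in G$ is *removable from* $G$ if $G-t$ is admissible. For admissible $G$, the problem $P_G$ keeps only the indices in $G$, with blocks $J\cap G$. It is again of the form (2.1).

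A vector $d$ is *balanced on* $G$ if

$$\min_{t\in J\cap G}a_t'd\le0\le\max_{t\in J\cap G}a_t'd\quad\text{for all }J\in\mathcal J.$$

The difference of two feasible points of (2.1) is balanced on $T$, as one sees from their active indices.

### 2.2 The Aubin property

The mapping $\mathcal S$ has the *Aubin property* at $(\bar p,\bar x)\in\operatorname{gph}\mathcal S$ if there are $\kappa\ge0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar p$ such that

$$d(x,\mathcal S(\tilde p))\le\kappa\|p-\tilde p\|\quad\text{for all }p,\tilde p\in V,\ x\in\mathcal S(p)\cap U.$$

The infimum of such $\kappa$ is the *Lipschitz modulus* $\operatorname{lip}\mathcal S(\bar p,\bar x)$. The same definitions apply to $\mathcal S_{\bar a}$. We need one standard fact (see [20, Sect. 4.1]; compare [15, Thm. 2.1]).

**Lemma 2.1.** *Let $V$ be an open convex set in a finite-dimensional normed space. Let $x:V\to\mathbb R^n$ be continuous and agree at each point with one of finitely many $\kappa$-Lipschitz maps on $V$. Then $x$ is $\kappa$-Lipschitz.*

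### 2.3 Multipliers and the Nürnberger condition

Given $(c,a)$ and an admissible set $G$, the *Clarke multipliers* supported in $G$ form the set

$$Y(G):=\left\{y\in\mathbb R^T\ \middle|\ \begin{array}{l}c+A'y=0,\quad y_t=0\ (t\notin G),\quad y_t\ge0\ (t\in I),\\ y_sy_t\ge0\ \text{ whenever }s,t\text{ lie in one block}\end{array}\right\}.\tag{2.2}$$

The sign conditions restrict only the indices removable from $G$. The set $Y(G)$ is a finite union of polyhedra, so it has finitely many connected components, all closed. For a basis $D$, let $y^D$ be the solution of $c+A'y=0$ supported in $D$.

For $y\in\mathbb R^T$ put $T^+(y):=\{t\mid y_t>0\}$ and

$$\nu(y):=|T^+(y)|+|\{J\in\mathcal J\mid J\cap T^+(y)=\emptyset\}|.\tag{2.3}$$

Thus $\nu(y)$ is the least size of an admissible set containing $T^+(y)$. The function $\nu$ is lower semicontinuous. For $y\in Y(G)$, its value is the same in $P_G$ as in $P_T$.

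**Definition 2.2.** A (nonempty) connected component of $Y(G)$ is *regular* if it is bounded and $\nu\ge n$ on it. Let $\bar x$ be feasible for $\bar p=(\bar c,\bar a,\bar b)$, with active set $\bar T$. The *component Nürnberger condition* (CNC) holds at $(\bar p,\bar x)$ if the set $Y(\bar T)$ formed with $(\bar c,\bar a)$ has a regular component.

**Remark 2.3.** (i) Without blocks, $Y(\bar T)$ is the convex set of Karush–Kuhn–Tucker multipliers. At a solution, it is bounded exactly when the Slater condition holds. Moreover, $\nu\ge n$ says that $-\bar c$ is not a nonnegative combination of fewer than $n$ active vectors. So CNC is the Nürnberger condition of [6].

(ii) Take $c=0$ and the $n$ blocks $\min\{x_i,(Mx)_i\}=0$, with $\bar x=0$. Then $Y(T)$ is the cone of vectors $(-M'w,w)$ with $w_i(M'w)_i\le0$ for all $i$, and $\nu\ge n$ is automatic. So CNC says that this cone is $\{0\}$, that is, $M$ is a P-matrix [7, Sect. 3.3].

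## 3 Characterization of the Aubin Property under Complementarity Constraints

Up to Theorem 3.8 the pair $(c,a)$ is fixed, unless stated otherwise, and $b$ ranges over $\mathbb R^T$. We call $P_T$ *stable* if it has a unique solution $x(b)$ for every $b$ and $x(\cdot)$ is continuous. In that case

$$x(b+Az)=x(b)+z,\qquad x(\lambda b)=\lambda x(b)\quad(\lambda\ge0).$$

Everything proved for $P_T$ applies to each $P_G$.

We begin by showing that a regular component $\mathcal Y$ of $Y(T)$ implies stability. Associate with it the family

$$\mathcal D:=\{D\subset T\text{ admissible}\mid |D|=n,\ \mathcal Y\cap Y(D)\ne\emptyset\}.\tag{3.1}$$

**Lemma 3.1.** *Let $\mathcal Y$ be a regular component of $Y(T)$.*

*(i) Every admissible $G$ with $\mathcal Y\cap Y(G)\neq\emptyset$ contains a member of $\mathcal D$. Every $D\in\mathcal D$ is a basis, and $y^D_t>0$ for all $t$ removable from $D$.*

*(ii) If $D\in\mathcal D$ and $j\notin D$, then $D+j-t\in\mathcal D$ for some $t\in D$.*

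*Proof.* (i) If $y\in\mathcal Y\cap Y(G)$, then $|G|\ge\nu(y)\ge n$. Suppose $G$ is minimal among admissible sets with this intersection nonempty. Then no removable coordinate of $y$ vanishes. If the vectors $a_t$, $t\in G$, were dependent, we could move $y$ along a dependence relation. It would stay in $\mathcal Y\cap Y(G)$ until a removable coordinate vanished, and this must happen because $\mathcal Y$ is bounded. That contradicts minimality. Hence the minimal sets are bases, and they are exactly the members of $\mathcal D$.

If $t$ is removable from $D$ and $y_t^D\le0$, then $\nu(y^D)\le|D-t|<n$, which is excluded.

(ii) Let $G=D+j$. If $y^D_t=0$ for some $t\in D$ removable from $G$, we are done. Otherwise take $z$ supported in $G$ with $A'z=0$ and $z_j=\pm1$. Choose the plus sign if $j\in I$, and the sign of $y^D$ on the block of $j$ if not. For $s\geq0$, the vector $y^D+sz$ stays in $\mathcal Y\cap Y(G)$ until a removable coordinate $t\ne j$ vanishes. By boundedness this happens, and then $G-t\in\mathcal D$. □

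A single Clarke multiplier does not exclude descent directions. The next lemma, which is the main step of the sufficiency proof, shows that a regular component does, and that it compares points on different pieces of the feasible set.

**Lemma 3.2.** *Let $\mathcal Y$ be a regular component of $Y(T)$ and $y\in\mathcal Y$. If $d\neq0$ is balanced on $T$ and $a_t'd\le0$ for all $t\in T^+(y)$, then $c'd>0$.*

*Proof.* For admissible $G$, let $H(G)$ be the assertion of the lemma restricted to $y\in\mathcal Y\cap Y(G)$ and to $d$ balanced on $G$. We prove $H(G)$ assuming it for all proper admissible subsets of $G$.

For $y\in\mathcal Y\cap Y(G)$, let $K(y)$ be the set of vectors $d$ which are balanced on $G$ and satisfy

$$a_t'd=0\quad(t\in T^+(y)),\qquad\sum_{t\in J}y_t\,a_t'd=0\quad(J\in\mathcal J).$$

*Step 1: $K(y)=\{0\}$ for all $y\in\mathcal Y\cap Y(G)$.* Suppose $0\ne d\in K(y)$. Let $E$ be the set of indices of $G$ which are not removable, so that $a_t'd=0$ on $E$. Let $Q=T^+(y)\setminus E$, and let $\mathcal N$ be the family of blocks disjoint from $Q\cup E$.

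For each $J\in\mathcal N$ choose a probability vector $\theta^J$ supported in $J\cap G$ such that $(A'\theta^J)'d=0$ and $y$ is a nonpositive multiple of $\theta^J$ on $J$. If $y$ vanishes on $J$, this is possible because $d$ is balanced. Let $\Pi$ be the set of solutions of $c+A'w=0$ of the form

$$w=\sum_{t\in Q\cup E}\lambda_te_t-\sum_{J\in\mathcal N}\lambda_J\theta^J,\qquad\lambda_t\ge0\ (t\in Q),\quad\lambda_J\ge0\ (J\in\mathcal N).$$

It is a convex subset of $Y(G)$ containing $y$, hence a polytope inside $\mathcal Y$. Applying $H(G-t)$ to $h$ and $-h$ gives the following.

$(*)$ *If $t$ is removable from $G$ and $w_t=0$ for some $w\in\Pi$, then no $h\ne0$ with $A_{Q\cup E}\,h=0$ is balanced on $G-t$.*

Take $h=d$. If a block $J$ meets $Q$, then $J\cap G\subset Q$, since an index in $(J\cap G)\setminus Q$ would contradict $(*)$. Consequently $d$ is balanced on $G-t$ for every $t\in Q$. By $(*)$, no $\lambda_t$ with $t\in Q$ vanishes on $\Pi$.

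Let $\mathcal Z$ consist of those $J\in\mathcal N$ for which $\lambda_J$ vanishes somewhere on $\Pi$. The vectors $a_t$ $(t\in Q\cup E)$ and $A'\theta^J$ $(J\in\mathcal N)$ number $\nu(y)\ge n$, and all are orthogonal to $d$. So the equation $c+A'w=0$ defines an affine space of coefficients $\lambda$ of dimension $k\ge\nu(y)-n+1\ge1$. Inequalities which are never active are redundant, so the polytope $\Pi$ is cut out of this space by $|\mathcal Z|$ inequalities. Therefore

$$|\mathcal Z|\ge k+1\ge\nu(y)-n+2.$$

It follows that the subspace

$$L:=\{h\mid A_{Q\cup E}\,h=0,\ (A'\theta^J)'h=0\ \text{ for }J\in\mathcal N\setminus\mathcal Z\}$$

has dimension at least 2. Its elements satisfy the balance inequalities for all blocks outside $\mathcal Z$.

Let $L_0$ be the set of nonzero $h\in L$ which are balanced on $G$. It contains $d$. If $h\in L_0$ and $J\in\mathcal Z$, then by $(*)$ deleting any index of $J\cap G$ destroys balance. Hence $J\cap G$ is a pair on which $a_t'h$ takes nonzero values of opposite signs. So $L_0$ is open and closed in the connected set $L\setminus\{0\}$, and equals it. But for $t$ in such a pair, $L$ contains a nonzero vector orthogonal to $a_t$. This contradiction proves Step 1.

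*Step 2: proof of $H(G)$.* Let $y$ and $d$ be as in $H(G)$. Write $\delta=Ad$ and $w_t^\pm=\max\{\pm w_t,0\}$. For $\tau\ge0$, let $W_\tau$ be the set of $w\in\mathcal Y\cap Y(G)$ such that

$$w_t\le0\ \text{ if }\delta_t>0,\qquad\sum_{t\in J}w_t^-(\delta_t+\tau)\ge0\quad(J\in\mathcal J).\tag{3.2}$$

These sets are compact, increase with $\tau$, and contain $y$ for large $\tau$. By compactness there is a least $\tau$ with $W_\tau\ne\emptyset$. Take $w\in W_\tau$ and suppose $\tau>0$.

Call a block *negative* if $w$ has a negative entry there, and *null* if $w$ vanishes there. In each block choose $i_J,j_J\in J\cap G$ with $\delta_{i_J}\le0\le\delta_{j_J}$. Let $Z$ be the set of vectors $z\in\mathbb R^T$ which are

- arbitrary on $T^+(w)$;
- a real multiple of $w$ on each negative block;
- in $\mathbb R_+e_{i_J}\cup\mathbb R_-e_{j_J}$ on each null block $J$;
- zero elsewhere.

We claim that $A'Z=\mathbb R^n$. This set is a finite union of polyhedral cones, so any vector has a Euclidean nearest point $A'z$ in it. Let $r$ be the residual. Varying $z$ shows that $a_t'r=0$ on $T^+(w)$ and that $\sum_{t\in J}w_ta_t'r=0$ on negative blocks. On a null block it shows that either one of $a_{i_J}'r$, $a_{j_J}'r$ is zero, or $a_{i_J}'r\le0\le a_{j_J}'r$. Thus $r\in K(w)=\{0\}$, which proves the claim.

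Let $q$ be the sum of the $e_{j_J}$ over the negative blocks, and choose $z\in Z$ with $A'z=A'q$. For all small $\varepsilon>0$, the vector $\tilde w=w+\varepsilon(z-q)$ lies in $Y(G)$, hence in $\mathcal Y$. Its positive entries occur only where $\delta_t\le0$. On each block where $\tilde w$ has a negative entry, the sum in (3.2) is strictly positive, because $\delta_{j_J}+\tau>0$. Thus $\tilde w\in W_{\tilde\tau}$ for some $\tilde\tau<\tau$, a contradiction.

So $\tau=0$, and

$$c'd=\sum_tw_t^+(-\delta_t)+\sum_{J\in\mathcal J}\Big(\sum_{t\in J}w_t^-\delta_t\Big)\ge0.$$

Equality would give $d\in K(w)$, which Step 1 excludes. □

For $G\subset T$ put $C_G:=\{Ax+s\mid x\in\mathbb R^n,\ s\ge0,\ s_G=0\}$.

**Proposition 3.3.** *If $Y(T)$ has a regular component, then it has only one, and $P_T$ is stable. The cones $C_D$, $D\in\mathcal D$, cover $\mathbb R^T$, and $x(b)=A_D^{-1}b_D$ on $C_D$. The family $\mathcal D$ consists of the $n$-element sets which are the active set of some $x(b)$.*

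*Proof.* If $b\in C_D$ with $D\in\mathcal D$, the point $x=A_D^{-1}b_D$ is feasible. For any other feasible $\tilde x$, the vector $d=\tilde x-x$ is balanced on $T$ and satisfies $A_Dd\le0$. Lemma 3.2, applied to $y^D$, shows that $x$ is the unique solution.

In the interior of $C_D$ the active set of this solution is exactly $D$. So the full-dimensional cones $C_D$ have disjoint interiors. The facets of $C_D$ are the sets $C_{D+j}$, $j\notin D$. By Lemma 3.1(ii), each is also a facet of another cone of the family, which must lie on its other side.

The union of the cones is therefore a closed set with nonempty interior whose boundary lies in finitely many subspaces of codimension at least 2. The complement of these subspaces is connected and dense, so the union is $\mathbb R^T$. Continuity of $x(\cdot)$ and the description of $\mathcal D$ follow. That description does not depend on the component. Hence any two regular components share the vectors $y^D$, and coincide. □

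**Lemma 3.4.** *If $Y(T)$ has a regular component, the same holds for all data near $(c,a)$, with the same family $\mathcal D$.*

*Proof.* Choose a compact neighborhood $O$ of $\mathcal Y$ which meets no other component and on which $\nu\ge n$. Take it so small that it contains no vector supported in an admissible $n$-element set outside $\mathcal D$.

By compactness, for nearby data no multiplier lies on the boundary of $O$. So every component which meets $O$ is contained in $O$ and is regular. For $D\in\mathcal D$, the perturbed vector $y^D$ lies in $O$. It is still a multiplier, because its removable coordinates remain positive. Uniqueness of the regular component completes the proof. □

We now turn to necessity. The first lemma passes from local to global stability.

**Lemma 3.5.** *Let $X$ be a neighborhood of $0$. Suppose that, for all $b$ near $0$, $c'x$ has a unique minimizer $\xi(b)$ on $\mathcal F(a,b)\cap X$, where $\xi$ is continuous and $\xi(0)=0$. Then $P_T$ is stable, and $x(b)=\xi(b)$ near $0$.*

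*Proof.* The set $\mathcal F(a,0)$ is a cone, so $c'd>0$ for its nonzero elements. Suppose $b^r\to0$ and $x^r\in\mathcal F(a,b^r)\setminus X$ satisfy $c'x^r\le c'\xi(b^r)$. A cluster point $d$ of $x^r/\|x^r\|$ then lies in $\mathcal F(a,0)$ and has $c'd\le0$, which is impossible. So $\xi(b)$ is the unique global solution for small $b$. Positive homogeneity gives stability. □

When $P_T$ is stable, call an admissible set $G$ *good* if $x(b)=0$ for all $b\ge0$ with $b_G=0$. The set $T$ is good, and supersets of good sets are good.

**Lemma 3.6.** *Let $P_T$ be stable.*

*(i) The active set of every $x(b)$ is good.*

*(ii) If $G$ is good, then $P_G$ is stable, and its good sets are the good subsets of $G$.*

*(iii) Every good set contains a good basis. If $D$ is a good basis, then $y^D_t>0$ for all $t$ removable from $D$.*

*(iv) If $d\ne0$ is balanced on $T$ and $A_Gd\le0$ for a good set $G$, then $c'd>0$.*

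*Proof.* (i) By translation assume $x(b)=0$, and let $G$ be the active set. Let $B$ be the convex set of nonnegative vectors whose zero set is exactly $G$. The subset of $B$ on which $x(\cdot)$ vanishes is nonempty and closed in $B$.

It is also open in $B$. Indeed, if $x(b^0)=0$ and $b^1\in B$ is close to $b^0\in B$, then $x(b^1)$ is close to $0$, hence feasible for $b^0$. Its cost is at most $0$, so $x(b^1)=0$. Thus $x(\cdot)$ vanishes on $B$ and on its closure.

(ii) Fix the right-hand sides outside $G$ at $1$ and let $\beta\in\mathbb R^G$ be small. Near the origin, the feasible sets of $P_T$ and $P_G$ agree. By Lemma 3.5, $P_G$ is stable and its solution is $x(\beta,1)$. The assertion on good sets follows from (i), applied to both problems.

(iii) For $\beta$ outside finitely many hyperplanes, the active vectors at every point of $P_G$ are independent. By (i) and (ii), $G$ contains a good set $D$ with independent vectors. Take $b\geq0$ with zero set $D$. If $A_Dd=0$, then $\pm\varepsilon d$ are feasible for small $\varepsilon$, and uniqueness gives $d=0$. So $D$ is a basis.

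If $t$ is removable from a good basis $D$, take $d$ with $a_t'd=-1$ and $A_{D-t}d=0$. Small positive multiples of $d$ are feasible, so $y_t^D=c'd>0$.

(iv) For $b_t=\max\{a_t'd,0\}$, the solution is $0$ and the point $d$ is feasible. □

**Lemma 3.7.** *Let $P_T$ be stable and $|T|=n+1$. There are exactly two good bases, $T-j$ and $T-k$. The segment*

$$[y^{T-j},y^{T-k}]=\{y\mid c+A'y=0,\ y_jy_k\ge0\}$$

*is a regular component of $Y(T)$. On it, $y_t>0$ for every removable $t\ne j,k$. Unless $\{j,k\}$ is a block, also $y_j,y_k\ge0$ on it.*

We call $j$ and $k$ the *pivot indices* of $T$.

*Proof.* Let $z$ span $\ker A'$. A set $T-j$ is a basis exactly when $z_j\ne0$, and then $C_{T-j}=\{b\mid z_j\,z'b\ge0\}$. By Lemma 3.6, each of the two open half-spaces $\pm z'b>0$ corresponds to exactly one good basis. Name them so that $z_j>0>z_k$.

Put $y(s)=y^{T-j}+sz$, and let $y^{T-k}=y(\sigma)$. Then $y_j(s)=sz_j$ and $y_k(s)=(s-\sigma)z_k$. This proves the displayed identity.

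If $\{j,k\}$ is a block, every other removable index is removable from both bases. Its coordinate is therefore positive on the segment. Thus the segment is all of $Y(T)$, and $\nu\ge n$ on it.

Otherwise $k$ is removable from $T-j$, so $y_k(0)>0$ and $\sigma>0$. Let $t\ne j,k$ be removable from $T$. We claim that $y_t(0)>0$. By Lemma 3.6(iii), we need only consider the case where $\{t,j\}$ is a block. Then $t$ is removable from $T-k$, so $y_t(\sigma)>0$. If $y_t(0)\le0$, then $z_t>0$, and there is $d$ with

$$Ad=e_j-(z_j/z_t)e_t,$$

because the right-hand side is orthogonal to $z$. This $d$ is balanced on $T$, $A_{T-j}d\le0$, and $c'd=(z_j/z_t)y_t(0)\le0$. This contradicts Lemma 3.6(iv). By symmetry, $y_t(\sigma)>0$ for every such $t$ as well.

So the segment lies in $Y(T)$, with $\nu\ge n$. For small $s<0$ we have $y_j(s)<0$ while all other removable coordinates are positive, so $y(s)\notin Y(T)$. The same holds just beyond $\sigma$. Hence the segment is a component. □

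**Theorem 3.8.** *The problem $P(c,a,b)$ has a unique solution for every $b\in\mathbb R^T$, depending continuously on $b$, if and only if $Y(T)$ has a regular component.*

*Proof.* Sufficiency is Proposition 3.3. For necessity we use induction on $|T|$. Lemma 3.6(iii) shows that $|T|\ge n$ and settles $|T|=n$. Lemma 3.7 settles $|T|=n+1$. Let $|T|\ge n+2$.

For each good $G\ne T$, the induction hypothesis gives a unique regular component $\mathcal Y(G)$ of $Y(G)$. Put $\mathcal Y(G)=\emptyset$ if $G$ is admissible but not good.

*Step 1: for admissible sets $F\subset G\ne T$,*

$$\mathcal Y(G)\cap Y(F)=\mathcal Y(F).\tag{3.3}$$

We may assume that $G$ is good. By Proposition 3.3 and Lemma 3.6, the family (3.1) for $P_G$ consists of the good bases in $G$. By Lemmas 3.1(i) and 3.6(iii), the left-hand side of (3.3) is therefore nonempty exactly when $F$ is good. Any component of $Y(F)$ which meets $\mathcal Y(G)$ is contained in it. Such a component is regular, and so equals $\mathcal Y(F)$.

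*Step 2: for distinct indices $u,v$ removable from $T$,*

$$y\in\mathcal Y(T-v),\quad y_u=0\quad\Longrightarrow\quad y\in\mathcal Y(T-u).\tag{3.4}$$

If $T-u-v$ is admissible, this follows from (3.3). So let $\{u,v\}$ be a block.

By a *cell* we mean a polyhedron obtained from $Y(T)$ by prescribing a weak sign on each block with at least two elements. Take a cell containing $y$, and its face $R_0$ on which the coordinates $u$ and $v$ vanish. This face is convex and lies in both $Y(T-v)$ and $Y(T-u)$. Hence it is a polytope inside $\mathcal Y(T-v)$, and it lies in $\mathcal Y(T-u)$ as soon as one of its points does. We may therefore assume that $y$ is a vertex of $R_0$.

If $y_s=0$ for a third removable index $s$, apply the case already proved to $(s,v)$ and then to $(u,s)$. Otherwise, since $y$ is a vertex, the vectors indexed by $F=T-u-v$ are independent. Thus $F$ is a basis and $|T|=n+2$. Let $j,k$ be the pivot indices of $T-v$. By Lemma 3.7, $y_jy_k>0$, and $y$ is positive at the other removable indices in $F$.

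*Case $y_j,y_k>0$.* If $b\ge0$ vanishes outside $u$, every feasible $x$ has $c'x=-y'Ax\ge0$. So $T-u$ is good. The vector $y$ is positive at both pivot indices of $T-u$, and Lemma 3.7 gives $y\in\mathcal Y(T-u)$.

*Case $y_j,y_k<0$.* Now $\{j,k\}$ is a block and $y$ is interior to the segment $\mathcal Y(T-v)$. The coordinate $u$ vanishes at $y$. It is not constant on the segment, because $F$ is a basis. So we may name $j,k$ in such a way that the good basis $D=T-v-j$ satisfies

$$y^D_u<0,\qquad y^D_k<0.$$

Apply Lemma 3.7 to the good set $T-j$. One of its pivot indices is $v$. Since $y_u^D<0$, the other is $u$. Hence $\tilde D=T-j-u$ is a good basis. The coordinates $u$ and $v$ are nonzero and of the same sign inside $[y^D,y^{\tilde D}]$, so $y_v^{\tilde D}<0$.

In particular $T-u$ is good, and $j$ is one of its pivot indices. If $y_k^{\tilde D}\le0$, the other is $k$, and $y_jy_k>0$ gives $y\in\mathcal Y(T-u)$.

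It remains to exclude $y_k^{\tilde D}>0$. Define $d$ by

$$a_j'd=-y_k>0,\qquad a_k'd=y_j<0,\qquad A_{F-j-k}\,d=0.$$Then $c'd=-y'Ad=0$. Computing $c'd$ with $y^D$ and with $y^{\tilde D}$ gives

$$y^D_k\,a_k'd+y^D_u\,a_u'd=0,\qquad y^{\tilde D}_k\,a_k'd+y^{\tilde D}_v\,a_v'd=0.$$

Therefore $a_u'd>0>a_v'd$. So $d$ is balanced on $T$ and $A_{\tilde D}d\le0$, contradicting Lemma 3.6(iv). This proves (3.4).

*Step 3: construction of the component.* With $t$ ranging over the indices removable from $T$, put

$$B=\bigcup_tY(T-t),\qquad B_0=\bigcup_t\mathcal Y(T-t).$$

The set $B_0$ is compact, and it is nonempty by Lemma 3.6(iii). By (3.4), $B_0\cap Y(T-t)=\mathcal Y(T-t)$. So $B_0$ is open and closed in $B$.

Let $R$ be a cell which meets $B_0$. We claim that $R\cap B\subset B_0$, that $R$ is bounded, and that $\nu\ge n$ on $R$. If $R\subset B$, this follows from the connectedness of $R$.

Otherwise $R$ has dimension $|T|-n\ge2$, and $R\cap B$ is its relative boundary. One of its faces is nonempty and lies in some $\mathcal Y(T-t)$, so $R$ contains no line. Its relative boundary is then connected, because the graph of a pointed polyhedron is connected. Hence this boundary lies in $B_0$. In particular all edges of $R$ are bounded, and so is $R$. Finally, let $y\in R\setminus B$ and $w\in R\cap B$. Every removable coordinate which is positive in $w$ is positive in $y$, so $\nu(y)\ge\nu(w)\ge n$. The claim is proved.

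Cells with different sign prescriptions meet only within $B$. By the claim, any cell which meets $R$ also meets $B_0$. Thus the union of the cells meeting $B_0$ is nonempty, bounded, and open and closed in $Y(T)$, and $\nu\ge n$ on it. Any of its components is regular. □

We can now characterize the Aubin property at an arbitrary nominal solution.

**Theorem 3.9.** *For $(\bar p,\bar x)\in\operatorname{gph}\mathcal S$, the following are equivalent:*

*(i) $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$;*

*(ii) $\mathcal S$ is single-valued and Lipschitz on a neighborhood of $\bar p$;*

*(iii) $\mathcal S(\bar p)=\{\bar x\}$, CNC holds at $(\bar p,\bar x)$, and*

$$\mathcal S(\bar c,\bar a,0)=\{0\}.\tag{3.5}$$

*The same equivalences hold for $\mathcal S_{\bar a}$ if (3.5) is replaced by*

$$\{x\in\mathcal F(\bar a,\bar b)\mid\bar c'x\le\alpha\}\ \text{ is bounded for every }\alpha\in\mathbb R.\tag{3.6}$$

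*Proof.* We treat both mappings together. Clearly (ii) implies (i).

(i)⇒(ii). We use the standard tilting argument (cf. [13, Cor. 4.7]). For $p$ near $\bar p$ there is $x\in\mathcal S(p)$ near $\bar x$. Suppose $\tilde x\neq x$ is another solution, and replace $c$ by $c-\varepsilon(\tilde x-x)$ with $\varepsilon>0$. Every new solution $z$ satisfies $(\tilde x-x)'(z-\tilde x)\ge0$. So $z$ stays away from $x$ as $\varepsilon\downarrow0$, contradicting (i). Thus $\mathcal S(p)$ is a singleton, and (i) becomes Lipschitz continuity.

(ii)⇒(iii). Near $\bar x$, the constraints outside $\bar T$ are inactive. After translating $\bar x$ to the origin, Lemma 3.5 shows that $P_{\bar T}$ is stable. Theorem 3.8 gives CNC.

If (3.6) fails, the feasible set contains a ray whose direction $d$ has $\bar c'd\le0$. Then $\mathcal S_{\bar a}(\bar c-\varepsilon d,\bar b)=\emptyset$ for all $\varepsilon>0$, contradicting (ii).

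If (3.5) fails, there is $d\in\mathcal F(\bar a,0)$ with $d'd=1$ and $\bar c'd\le0$. Put

$$a_t^r=\bar a_t+(\bar b_t/r)\,d,\qquad c^r=\bar c-r^{-1/2}d.$$

Then $rd\in\mathcal F(a^r,\bar b)$, and its cost is at most $-\sqrt r$. For large $r$, no point of $\mathcal S(c^r,a^r,\bar b)$ is near $\bar x$. This contradicts (ii) for $\mathcal S$.

(iii)⇒(ii). Let $\mathcal D$ be the family (3.1) for $P_{\bar T}$, and put $x_D(p)=A_D^{-1}b_D$. These maps are smooth near $\bar p$, and $x_D(\bar p)=\bar x$. By Lemma 3.4 and Proposition 3.3, for $p$ near $\bar p$ the problem $P_{\bar T}$ has a unique solution $\xi(p)$. Moreover,

$$\xi(p)=x_D(p)\quad\text{whenever }D\in\mathcal D\text{ and }x_D(p)\text{ is feasible for }P_{\bar T}.\tag{3.7}$$

The closed sets of parameters described in (3.7) cover a neighborhood of $\bar p$. Hence $\xi$ is continuous, and locally Lipschitz by Lemma 2.1. For $p$ near $\bar p$, the point $\xi(p)$ is feasible for $P(p)$.

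Suppose that $p^r\to\bar p$ and that $x^r\ne\xi(p^r)$ is feasible for $P(p^r)$, with cost at most that of $\xi(p^r)$. If $(x^r)$ is bounded, its cluster points solve $P(\bar p)$, so $x^r\to\bar x$. Then $x^r$ is feasible for $P_{\bar T}$ for large $r$, a contradiction.

Otherwise, along a subsequence, $\|x^r\|\to\infty$ and $x^r/\|x^r\|\to d$, where $d\in\mathcal F(\bar a,0)$ and $\bar c'd\le0$. This contradicts (3.5).

In the canonical case we may also assume that one fixed index in each block is active at every $x^r$. The right-hand sides for which this polyhedral piece is nonempty form a closed set. So the piece is nonempty at $\bar b$, and $d$ is one of its recession directions. This contradicts (3.6).

Hence the solution set is $\{\xi(p)\}$ near the nominal parameter. □

**Remark 3.10.** Conditions (3.5) and (3.6) both hold if the polyhedron $\{x\mid\bar Ax\le\bar b\}$ is bounded. Both follow from $\mathcal S(\bar p)=\{\bar x\}$ if all blocks are equations. In these cases the Aubin properties of $\mathcal S$ and $\mathcal S_{\bar a}$ are equivalent, as in [6].

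In general they are not. Minimize $x\in\mathbb R$ subject to $\max\{x,\ 0\cdot x-1\}=0$. The only feasible point is $0$, and CNC and (3.6) hold. Replacing the zero coefficient by $-\varepsilon$ moves the solution to $-1/\varepsilon$.

## 4 Lipschitz Modulus

Under CNC, let $\mathcal D$ be the family (3.1) associated with the regular component of $Y(\bar T)$, and put

$$\bar\kappa:=\max_{D\in\mathcal D}\|\bar A_D^{-1}\|.$$

This number depends only on the nominal data and on $\bar x$.

**Theorem 4.1.** *If $\mathcal S_{\bar a}$ has the Aubin property at $((\bar c,\bar b),\bar x)$, its Lipschitz modulus there is $\bar\kappa$. If $\mathcal S$ has the Aubin property at $(\bar p,\bar x)$, then*

$$\operatorname{lip}\mathcal S(\bar p,\bar x)=(\|\bar x\|+1)\max_{D\in\mathcal D}\|\bar A_D^{-1}\|.$$

*Proof.* We use the notation of (3.7). At any parameter with $a=\bar a$ and $b_D=\bar b_D$, the derivative of $x_D$ is

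$$(\Delta c,\Delta a,\Delta b)\longmapsto\bar A_D^{-1}\big(\Delta b_t-\Delta a_t'\bar x\big)_{t\in D}.$$

On the unit ball, the entries in parentheses range independently over $[-\|\bar x\|-1,\ \|\bar x\|+1]$. So the derivative has norm $(\|\bar x\|+1)\|\bar A_D^{-1}\|$. Lemma 2.1, applied on shrinking neighborhoods of $\bar p$, gives the inequality "$\le$".

For the converse, fix $D\in\mathcal D$. Obtain $p^\varepsilon$ from $\bar p$ by adding a small $\varepsilon>0$ to $\bar b_t$ for each $t\in\bar T\setminus D$. The point $x_D(p)$ is feasible for all $p$ near $p^\varepsilon$. By (3.7), $\mathcal S=\{x_D\}$ there. Since $p^\varepsilon\to\bar p$, the modulus is at least the norm of the derivative above.

For $\mathcal S_{\bar a}$, repeat the argument with $\Delta a=0$. □

**Remark 4.2.** CNC can be checked by finitely many linear programs. One tests which cells meet, which are bounded, and which contain a point with $y_t\le0$ outside an admissible set of size less than $n$. The test may be exponential. Indeed, deciding CNC is coNP-hard, by Remark 2.3(ii) and [8].

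Once CNC and one member of $\mathcal D$ are known, the pivot in Lemma 3.1(ii) generates all of $\mathcal D$. The reason is that the covering argument of Proposition 3.3 applies to any nonempty subfamily closed under pivoting.

The same condition governs first-order stability of nonlinear problems. Let $\bar f$ and $\bar g_t$, $t\in T$, be $C^1$ near $0$, with $\bar g(0)=0$; inactive constraints are irrelevant locally and are omitted. For a closed ball $X$ centered at $0$, let $\mathcal S_X(f,g)$ be the set of minimizers of $f$ on

$$\Big\{x\in X\ \Big|\ g_t(x)\le0\ (t\in I),\ \ \max_{t\in J}g_t(x)=0\ (J\in\mathcal J)\Big\}.$$

**Theorem 4.3.** *Form $Y(T)$ with $c=\nabla\bar f(0)$ and $a_t=\nabla\bar g_t(0)$. The following are equivalent:*

*(i) $Y(T)$ has a regular component;*

*(ii) for some ball $X$, $\mathcal S_X(\bar f,\bar g)=\{0\}$, and $\mathcal S_X$ is single-valued on a $C^1(X)$-neighborhood of $(\bar f,\bar g)$ and Lipschitz there with respect to the uniform norm of $(f,g)$ on $X$.*

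*Under (i), every number larger than $\bar\kappa$ is a Lipschitz constant for a suitable ball and neighborhood.*

*Proof.* (i)⇒(ii). The solution $x(b)$ of the linear problem is $\bar\kappa$-Lipschitz on $\mathbb R^T$, by Proposition 3.3 and Lemma 2.1. Take $\varepsilon\le1/(2\bar\kappa)$ so small that Lemma 3.4 applies to all data within $\varepsilon$ of $(c,a)$. Choose the radius $\rho$ of $X$ and the neighborhood so that all gradients on $X$ are within $\varepsilon$ of $(c,a)$ and $\|g(0)\|_\infty\le\rho/(2\bar\kappa)$.

The map $z\mapsto x(Az-g(z))$ is then a contraction of $X$ with constant $\bar\kappa\varepsilon$. Its fixed point $z$ is feasible, and its active set contains some $D\in\mathcal D$. It depends on $g$ with Lipschitz constant $\bar\kappa/(1-\bar\kappa\varepsilon)$ in the uniform norm, and it is $0$ for $g=\bar g$.

Let $\tilde z\ne z$ be feasible and put $d=\tilde z-z$. By the mean value theorem,

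$$f(\tilde z)-f(z)=\tilde c'd,\qquad g_t(\tilde z)-g_t(z)=\tilde a_t'd,$$

with $(\tilde c,\tilde a)$ within $\varepsilon$ of $(c,a)$. For these data $d$ is balanced on $T$, and $\tilde a_t'd\le0$ on $D$. Lemmas 3.4 and 3.2 give $f(\tilde z)>f(z)$. So $z$ is the unique minimizer.

(ii)⇒(i). Let $\chi$ be smooth, compactly supported and equal to $1$ on the unit ball. Let $\ell$ be the affine approximation of $(\bar f,\bar g)$ at $0$, and put

$$(f^r,g^r)=(\bar f,\bar g)+\chi(\cdot/r)\,\big(\ell-(\bar f,\bar g)\big).$$

As $r\downarrow0$, this perturbation is $o(1)$ in $C^1$ and $o(r)$ in the uniform norm. So its minimizer $z^r$ has norm $o(r)$. The data are affine on the ball of radius $r$. For small $r$, the points $\lambda z^r$ with $0\le\lambda\le2$ are therefore feasible, with cost affine in $\lambda$. Uniqueness forces $z^r=0$.

Fix such an $r$. The minimizers for $(f^r,g^r-b)$, with $b$ small, satisfy the hypotheses of Lemma 3.5 on that ball. Theorem 3.8 gives (i). □

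Theorem 4.3 does not describe minimizers whose stability is due to curvature, since those are not Lipschitz in the uniform norm of the data.

The last example shows why one must select a component, and that negative multipliers can occur in the regular one.

**Example 4.4.** Give $\mathbb R^2$ the maximum norm. In both problems below, $\{1,2\}$ is a block, $I=\{3\}$, $\bar b=0$, and $\bar x=0$ is the unique solution. In particular (3.5) holds.

(a) For $0<\gamma\le1$, consider

$$\text{minimize }x_1+x_2\quad\text{subject to}\quad\max\{-x_1,-x_2\}=0,\quad-x_1-\gamma x_2\le0.$$

Here

$$Y(T)=\{(1-s,\ 1-\gamma s,\ s)\mid s\in[0,1]\cup[1/\gamma,\infty)\}.$$

If $\gamma<1$, the component $s\in[0,1]$ is regular and $\mathcal D=\{\{1,2\},\{2,3\}\}$. Theorems 3.9 and 4.1 give $\operatorname{lip}\mathcal S(\bar p,0)=1+\gamma$, although $Y(T)$ is unbounded.

The other component contains $y^{\{1,3\}}$. For $b=(0,0,-\varepsilon)$, this basis produces the strict local minimizer $(0,\varepsilon/\gamma)$, besides the global solution $(\varepsilon,0)$. So local minimizers are not locally unique. Including this basis in the formula would give the wrong value $2/\gamma$.

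At $\gamma=1$ the two components merge and CNC fails. Accordingly, the two minimizers then have the same cost.

(b) Consider

$$\text{minimize }2x_1-x_2\quad\text{subject to}\quad\max\{x_1-x_2,\ -x_1-x_2\}=0,\quad-x_1\le0.$$

Now

$$Y(T)=\{(-s,\ s-1,\ 3-2s)\mid s\in[0,1]\}.$$

No multiplier is nonnegative, and the linear program obtained by dropping complementarity is unbounded. Nevertheless $\nu=2$ on this segment. So the Aubin property holds, with $\mathcal D=\{\{1,3\},\{2,3\}\}$ and modulus $2$.

## References

[1] M. Benko and R.T. Rockafellar, Primal-dual stability in local optimality, arXiv:2401.00601.

[2] J. Camacho, M.J. Cánovas, H. Gfrerer and J. Parra, Hoffman constant of the argmin mapping in linear optimization, arXiv:2307.01034.

[3] M.J. Cánovas, M. Fukushima and J. Parra, Lipschitz modulus of the argmin mapping in convex quadratic optimization, arXiv:2511.11455.

[4] M.J. Cánovas, F.J. Gómez-Senent and J. Parra, On the Lipschitz modulus of the argmin mapping in linear semi-infinite optimization, *Set-Valued Anal.* 16 (2008) 511–538.

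[5] M.J. Cánovas, D. Klatte, M.A. López and J. Parra, Metric regularity in convex semi-infinite optimization under canonical perturbations, *SIAM J. Optim.* 18 (2007) 717–732.

[6] M.J. Cánovas, J. Parra and F.J. Toledo, Lipschitz modulus of fully perturbed linear programs, *Pac. J. Optim.* 14 (2018) 381–398.

[7] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[8] G.E. Coxson, The P-matrix problem is co-NP-complete, *Math. Program.* 64 (1994) 173–178.

[9] A.L. Dontchev and R.T. Rockafellar, Characterizations of strong regularity for variational inequalities over polyhedral convex sets, *SIAM J. Optim.* 6 (1996) 1087–1105.

[10] H. Gfrerer and D. Klatte, Lipschitz and Hölder stability of optimization problems and generalized equations, arXiv:1611.08227.

[11] D. Hernández Escobar and J.-J. Rückmann, Strongly stable C-stationary points for mathematical programs with complementarity constraints, *Math. Program.* 189 (2021) 339–377.

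[12] H.Th. Jongen, V. Shikhman and S. Steffensen, Characterization of strong stability for C-stationary points in MPCC, *Math. Program.* 132 (2012) 295–308.

[13] D. Klatte and B. Kummer, *Nonsmooth Equations in Optimization: Regularity, Calculus, Methods and Applications*, Kluwer, Dordrecht, 2002.

[14] A.B. Levy, R.A. Poliquin and R.T. Rockafellar, Stability of locally optimal solutions, *SIAM J. Optim.* 10 (2000) 580–604.

[15] W. Li, Sharp Lipschitz constants for basic optimal solutions and basic feasible solutions of linear programs, *SIAM J. Control Optim.* 32 (1994) 140–153.

[16] Z.-Q. Luo, J.-S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.

[17] G. Nürnberger, Unicity in semi-infinite optimization, in: *Parametric Optimization and Approximation*, B. Brosowski and F. Deutsch (eds.), Birkhäuser, Basel, 1985, pp. 231–247.

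[18] H. Samelson, R.M. Thrall and O. Wesler, A partition theorem for Euclidean $n$-space, *Proc. Amer. Math. Soc.* 9 (1958) 805–807.

[19] H. Scheel and S. Scholtes, Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity, *Math. Oper. Res.* 25 (2000) 1–22.

[20] S. Scholtes, *Introduction to Piecewise Differentiable Equations*, Springer, New York, 2012.
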